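# Sharp Thresholds for Locating Block Boundaries in Block Wise Constant Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the block boundaries (change-points) of a noisy $n\times n$ block wise constant matrix can be located. Let $I$ be the smallest block side and $J$ the smallest jump, with unit noise level. We first prove that, for $r+1\ll I\ll n$, the minimax threshold for locating all the change-points within distance $r$ is
$$(2r+1)\,nJ^2\,\psi(I^2J^2/2)=8\log(n/I),\qquad \psi(s)=\mathbb E\tanh(s+\sqrt s\,G),\quad G\sim\mathcal N(0,1).$$
The case $r=0$ is exact recovery. We also find the sharp threshold when only the mean squared jump along each boundary is bounded below, and the optimal condition, up to a constant, for estimating the number of blocks. One estimator attains all of these under sub-Gaussian noise, without knowing $I$, $J$ or the number of blocks. Finally, we show that it can be computed in nearly linear time.

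## 1 Introduction

A HiC experiment counts contacts between pairs of genomic windows, and interacting regions show up as blocks in the resulting matrix [4]. Brault, Chiquet and Lévy-Leduc [2] model such an $n\times n$ matrix as constant on the cells of an unknown grid, plus noise. They estimate the grid lines, or change-points, by a Lasso with parameter $\lambda_n$. Let $I$ be the smallest block side and $J$ the smallest jump between adjacent blocks, and take the noise level equal to one. Their main result [2, Proposition 1] bounds the location error by $n\delta_n$, with probability tending to one, if
$$I\ge n\delta_n,\qquad n\delta_nJ^2/\log n\to\infty,\qquad \lambda_n=o(n\delta_nJ),\tag{1}$$
and if the Lasso selects the right numbers of change-points.

Much more is known when changes occur along one axis only. For scalar data, the Lasso was analyzed in [7], and optimal detection and localization rates were obtained in [14]. Methods for vector data [12, 15] can be applied to the sequence of rows. In particular, the procedure of Pilliat, Carpentier and Verzelen [12] finds the number of change-points and has error of order $r\ge1$ when $rnJ^2\gtrsim\sqrt{n\log(n/r)}$. Their detection condition is optimal for arbitrary dense jumps, but it does not use the block structure of the columns.

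In two dimensions, block diagonal matrices with a constant background are treated in [3]. Madrid Padilla, Yu and Rinaldo [10] recover general rectangular partitions. On a regular checkerboard they require $I^2J^2\gtrsim k\log n$, where $k$ is at least the number of blocks. Kaul et al. [9] obtain the rate $1/(nJ^2)$ for a single change-point in each direction. We know of no earlier result giving the optimal rate, or its constant, for a general grid with a growing number of blocks.

Two difficulties arise. Firstly, the boundaries can be recoverable even though $I^2J^2\to0$, so that no single block can be distinguished from its neighbors. Evidence must then be pooled along a whole boundary, across column blocks which are themselves unknown. Secondly, the signs of the jumps cannot be estimated consistently in this regime, and the cost of this uncertainty has to be computed exactly.

Our goal is to solve this problem with sharp constants, in the model of [2] and without its hypothesis on the number of selected change-points. Section 2 defines the estimator and states the upper and lower bounds. It also revisits the Lasso. Section 3 gives the computational cost. The proofs are in Appendix A.

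## 2 Statistical framework

### 2.1 Statistical modeling

We observe the $n\times n$ matrix $\mathbf Y=\mathbf U+\mathbf E$, where
$$U_{i,j}=\mu^\star_{k,\ell}\quad\text{if }t^\star_{1,k-1}\le i<t^\star_{1,k}\text{ and }t^\star_{2,\ell-1}\le j<t^\star_{2,\ell}.$$
There are $K_1^\star\ge0$ row change-points and $K_2^\star\ge0$ column change-points. By convention, $t^\star_{a,0}=1$ and $t^\star_{a,K_a^\star+1}=n+1$. The error of an estimator is
$$D=\max_{a=1,2}\ \max_{1\le k\le K^\star_a}|\widehat t_{a,k}-t^\star_{a,k}|$$
if it returns the right numbers of change-points, and $D=\infty$ otherwise. An empty maximum is zero.

Our estimator uses the noise level $\sigma$ of (A1) below, a level $\alpha\in(0,1/2]$ and an integer $q\ge6$. We divide $\mathbf Y$ by $\sigma$ and describe the estimation of the row change-points. The columns are treated by transposition. Intervals of indices are sets of integers.

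**The scan.** This subroutine applies to an $n_1\times n_2$ matrix with $n_1,n_2\le n$. Let $h\le n_2$ be a power of two. Define $V_h(i)\in\mathbb R^{\lfloor n_2/h\rfloor}$ by taking as its $j$th coordinate the sum of the entries in $[i,i+h-1]\times[(j-1)h+1,jh]$, divided by $\sqrt2\,h$. For each multiple $u$ of $h$ with $[u-2h,u+3h-2]\subset[1,n_1]$, put
$$X^{\rm in}=V_h(u+h-1)-V_h(u-h),\qquad X^{\rm out}=V_h(u+2h-1)-V_h(u-2h).$$
Flag the window $[u-h+1,u+2h-2]$ if
$$\langle X^{\rm in},X^{\rm out}\rangle>\sqrt{2x_h}\,\|X^{\rm out}\|,\qquad x_h=\log\frac{72n^2}{h^2\alpha}.$$
Go through the flagged windows of all scales by increasing length, and keep each one that is disjoint from those already kept.

**Step 0.** Scan $\mathbf Y$. If every kept window is a single point, return these points and stop.

**Step 1 (rough grid).** Let $\mathbf Y^\circ$ consist of the columns $q,2q,\dots$ of $\mathbf Y$. Scanning $\mathbf Y^\circ$ gives row windows $W_1<\dots<W_{\widehat K_1}$. Scanning its transpose, and replacing each window $[u,v]$ by $[q(u-1)+1,qv]$, gives column windows.

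With $W_0=\{1\}$ and $W_{\widehat K_1+1}=\{n+1\}$, the $k$th row *core* is $[\max W_{k-1},\min W_k-1]$. Column cores are defined likewise, and $p$ denotes their number. Remove the multiples of $q$ from the $\ell$th column core, and let $g_\ell$ be the number of remaining columns. Let $Z_{i,\ell}$ be the sum of $Y_{i,j}$ over these columns, divided by $\sqrt{g_\ell}$. Row $i$ is now summarized by $Z_i\in\mathbb R^p$.

The next two steps are carried out for each $k\le\widehat K_1$.

**Step 2 (projection).** Let $m$ be the smaller of the sizes of row cores $k$ and $k+1$, and put $m''=\lceil m/q\rceil$ and $m'=m-m''$. In each of these two cores, use the first $m'$ rows for training and the next $m''$ for validation.

Let $X$ be the sum of the training $Z_i$ in core $k+1$ minus their sum in core $k$, divided by $\sqrt{2m'}$. Let $\Gamma=\{(1+1/q)^j:j\ge0\}\cap[1,qp]$. The candidate directions are $w=f/\|f\|$, where $f\ne0$ is either $X$ or one of the vectors
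$$f_\ell=a_\ell\tanh(a_\ell X_\ell),\qquad a_\ell=\sqrt{\gamma g_\ell/n},\qquad\gamma\in\Gamma.\tag{2}$$
Let $\widehat\nu_-(w)$ and $\widehat\nu_+(w)$ be the averages of $\langle w,Z_i\rangle$ over the validation rows of cores $k$ and $k+1$. Select a candidate $\widehat w$ maximizing $\widehat\nu_+-\widehat\nu_-$. For this candidate, set
$$\widehat c=\frac{\widehat\nu_++\widehat\nu_-}2,\qquad\widehat\theta=\widehat\nu_+-\widehat\nu_--2\rho,\qquad\rho=\Big(\frac2{m''}\log\frac{48\widehat K_1(|\Gamma|+1)}\alpha\Big)^{1/2}.$$

**Step 3 (location).** Let $\widehat r\ge0$ be the smallest integer with $(2\widehat r+1)\widehat\theta^2\ge8\log(24\widehat K_1/\alpha)$. For $t\in W_k$, put $S(t)=\sum_{i=\min W_k}^{t-1}(\widehat c-\langle\widehat w,Z_i\rangle)$, and let
$$\mathcal T=\{t\in W_k:\ S(t)>S(t')\text{ for all }t'\in W_k\text{ with }|t'-t|>2\widehat r\}.$$
Return $\widehat t_{1,k}=\lfloor(\min\mathcal T+\max\mathcal T)/2\rfloor$. If any of these quantities is undefined, the output is arbitrary.

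Several ingredients have precedents. The aggregation of tests from fine to coarse scales follows [12], and projection on a direction learned from a split sample follows [15]. The weights (2) are posterior means, an idea used for classification in [5]. Step 3 is an instance of estimation by pairwise tests [1].

### 2.2 Theoretical results

Let $2\le I\le n$ be an integer and let $J>0$. We use the following assumptions.

* **(A1)** The $E_{i,j}$ are independent, and $\mathbb E\exp(\nu E_{i,j})\le\exp(\sigma^2\nu^2/2)$ for all real $\nu$.
* **(A2)** Every block has at least $I$ rows and $I$ columns.
* **(A3)** The means of two blocks sharing a side differ by at least $J$.
* **(A3′)** Each row change-point $t$ satisfies $n^{-1}\sum_j(U_{t,j}-U_{t-1,j})^2\ge J^2$, and likewise for the columns.

Let $\mathcal C_1$ be the class of matrices satisfying (A2) and (A3), which is the class of [2]. Let $\mathcal C_2\supset\mathcal C_1$ be defined by (A2) and (A3′). It allows adjacent blocks with equal means, as in block diagonal patterns. With $G\sim\mathcal N(0,1)$, define
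$$\psi_1(s)=\mathbb E\tanh(s+\sqrt s\,G),\qquad\psi_2(s)=\frac s{1+s},\qquad\Lambda_a=\frac{nJ^2}{\sigma^2}\,\psi_a\Big(\frac{I^2J^2}{2\sigma^2}\Big).$$
Below, $(\mathcal C,\psi,\Lambda)$ stands for either $(\mathcal C_1,\psi_1,\Lambda_1)$ or $(\mathcal C_2,\psi_2,\Lambda_2)$. We write $L=\log(n/(I\alpha))$, and $r$ is a nonnegative integer.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there exist $q$ and $C$, depending only on $\varepsilon$, with the following property. If (A1) holds, $\mathbf U\in\mathcal C$, and*
$$I\Lambda\ge CL,\qquad(2r+1)\Lambda\ge8(1+\varepsilon)(L+4),\tag{3}$$
*then the estimator of Section 2.1 satisfies $\mathbb P(D\le r)\ge1-\alpha$.*

The next theorem shows that both conditions are needed. For iid $\mathcal N(0,\sigma^2)$ noise, let $R(r)=\inf\sup_{\mathbf U\in\mathcal C}\mathbb P(D>r)$, where the infimum is over all estimators.

**Theorem 2.** *Suppose that the noise is iid $\mathcal N(0,\sigma^2)$ and that $n\ge4I$.*

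*(a) If $\alpha\le1/8$ and some estimator satisfies $\sup_{\mathcal C}\mathbb P(\widehat K_1\ne K_1^\star)\le\alpha$, then $I\Lambda\ge L-5$.*

*(b) For every $\varepsilon\in(0,1)$ there exists $c>0$, depending only on $\varepsilon$, such that for $2r+1\le cI$,*
$$R(r)\ge1-\exp\Big(-c\,\frac nI\,e^{-(1+\varepsilon)(2r+1)\Lambda/8}\Big).$$

**Corollary 3.** *Suppose that $n/I\to\infty$ and $(r+1)/I\to0$. Then*
$$R(r)\to0\ \text{ if }\ \liminf\frac{(2r+1)\Lambda}{\log(n/I)}>8,\qquad R(r)\to1\ \text{ if }\ \limsup\frac{(2r+1)\Lambda}{\log(n/I)}<8.$$

Indeed, in the first case (3) eventually holds for small $\varepsilon$ and every fixed $\alpha$. The second case follows from Theorem 2(b).

*Remark.* For $1\ll I\ll n$, the critical jump for exact recovery in either class satisfies
$$\frac{J^2}{\sigma^2}\sim\frac{8\log(n/I)}n\ \text{ if }I\gg\sqrt{\frac n{\log n}},\qquad\frac{J^2}{\sigma^2}\sim\frac4I\sqrt{\frac{\log(n/I)}n}\ \text{ if }I\ll\sqrt{\frac n{\log n}}.$$
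In between, the two classes have different constants. For example, take $I=\sqrt n$ and $\sigma=1$. The bound of [2] gives exact recovery when $J^2\gg\log n$, and that of [12] when $J^2\gtrsim\sqrt{(\log n)/n}$. The threshold is in fact $J^2\sim4(\log n)/n$.

*Remark.* Conditions (1) imply $IJ^2/\log n\to\infty$, and hence (3) with $r=0$ and $\alpha=1/n$. Under the signal conditions of [2] with $I\ge2$, our estimator therefore finds the numbers of change-points and their exact positions.

Three lemmas lead to Theorem 1. The first one handles the candidate $f=X$, and the second one handles the scan. The third one shows that jumps equal to $\pm J$ and Gaussian noise are essentially the worst case for the weights (2). We call $\xi$ *1-sub-Gaussian* if $\mathbb Ee^{\nu\xi}\le e^{\nu^2/2}$ for all $\nu$.

**Lemma 4.** *Let $X=b+\xi\in\mathbb R^p$, where $\xi$ has independent 1-sub-Gaussian coordinates. Let $Q=\|b\|^2/\sqrt{\|b\|^2+p}$. If $Q\ge4\sqrt x>0$, then $\langle b,X\rangle/\|X\|\ge Q-4\sqrt x$ with probability at least $1-3e^{-x}$.*

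**Lemma 5.** *Apply the scan to an $n_1\times n_2$ matrix whose noise satisfies (A1) with $\sigma=1$. Suppose that its block sides are at least $I'\ge2$, and that each row change-point has mean squared jump at least $J'^2$. Let $h$ be a power of two such that $h=1$ or $h\le I'/6$, and suppose that*
$$\min(hn_2J'^2,\ h^3n_2J'^4)\ge1600\,x_h.\tag{4}$$
*Then, with probability at least $1-\alpha/12$, the kept windows are in bijection with the row change-points. Each contains its change-point and has at most $3h-2$ elements.*

**Lemma 6.** *For every $\eta\in(0,1)$ there exist $\tau>0$ and $N_0$ with the following property. Let $\xi=N^{-1/2}\sum_{j\le N}e_j$, where $N\ge N_0$ and the $e_j$ are independent and 1-sub-Gaussian. Let $0<a\le|b|$ and $f=a\tanh(a(b+\xi))$. Then*
$$\mathbb E\exp\big(-\tau(2bf-f^2)\big)\le\exp\big(-\tau(1-\eta)a^2\psi_1(a^2)\big).$$

We end this section by returning to the Lasso of [2]. It is $\widehat{\mathbf U}=\mathbf T\widehat{\mathbf B}\mathbf T^\top$, where $\mathbf T$ is the lower triangular matrix of ones and $\widehat{\mathbf B}$ minimizes $\|\mathbf Y-\mathbf T\mathbf B\mathbf T^\top\|_F^2+\lambda\sum|B_{i,j}|$. It selects the row index $i\ge2$ when rows $i-1$ and $i$ of $\widehat{\mathbf U}$ differ, and likewise for the columns.

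**Proposition 7.** *(a) Under (A1)–(A3), if $\lambda\le IJ/8$, the Lasso selects every true change-point with probability at least $1-2n\exp(-IJ^2/(16\sigma^2))$.*

*(b) For iid $\mathcal N(0,\sigma^2)$ noise and $n\ge4K_1^\star+2$, the probability that it selects at most $K_1^\star$ row indices is at most $5(2K_1^\star+1)^{3/2}\lambda/(\sigma n)$.*

By (a), Proposition 1 of [2] holds, for the same estimator and under the same hypotheses, with error $0$ in place of $n\delta_n$. By (b), however, its hypothesis on the selected numbers is incompatible with (1) when the noise is Gaussian and $K_1^\star$ and $J$ are bounded. This is why we use another estimator.

## 3 Implementation

The estimator needs no numerical optimization. As in [2], the main computations reduce to cumulative sums.

**Lemma 8.** *For fixed $q$, Steps 0–3 require $O(n^2+\widehat K_1p\log n)$ operations.*

The cost is thus $O(n^2\log n)$ at worst. It is linear in the number of entries when the rough grid has $O(n^2/\log n)$ blocks.

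## 4 Conclusion

The single quantity $\Lambda$ governs the recovery of the grid. The blocks can be counted when $I\Lambda\gtrsim\log(n/I)$, and the boundaries can be located within $r$ when $(2r+1)\Lambda$ exceeds $8\log(n/I)$. The first condition is optimal up to a constant, and the second is sharp for $r+1\ll I\ll n$. We have not determined the sharp constant for counting, nor for $r+1$ of the order of $I$. Our estimator needs $\sigma$, and we have not optimized $q$ and $C$ for practical use.

## Appendix A. Proofs

### A.1 Proofs of statistical results

We take $\sigma=1$ and write $s=I^2J^2/2$. A linear combination of independent 1-sub-Gaussian variables, with a unit vector of coefficients, is 1-sub-Gaussian. Any 1-sub-Gaussian $\xi$ is centered, has variance at most one, and satisfies $\mathbb P(\xi\ge\sqrt{2x})\le e^{-x}$. Writing $e^{u\xi^2}=\mathbb E_Ge^{\sqrt{2u}\,G\xi}$ also gives
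$$\mathbb Ee^{u\xi^2}\le(1-2u)^{-1/2}\le e^{2u},\qquad0\le u\le1/4.\tag{5}$$

We recall a classical interpretation of $\psi_1$, see [6]. If $\zeta$ is a uniform sign and $X=a\zeta+G$, then $\mathbb E[\zeta\mid X]=\tanh(aX)$. Hence
$$\mathbb E\tanh^2(aX)=\psi_1(a^2),\qquad\mathbb E(\zeta-\tanh(aX))^2=1-\psi_1(a^2).\tag{6}$$
The last quantity is the smallest mean squared error for estimating $\zeta$, so $\psi_1$ is nondecreasing. Moreover,
$$\psi_2(x)\le\psi_1(x)\le\tanh x\le\min(x,1).\tag{7}$$
The first inequality follows by comparison with the best linear estimator. The second follows from $\tanh(x+z)+\tanh(x-z)\le2\tanh x$ for $x\ge0$.

**Proof of Lemma 4.** We have $\mathbb P(\|\xi\|^2>p+2\sqrt{px}+2x)\le e^{-x}$ by [8]. Thus, with probability at least $1-3e^{-x}$, both $\|\xi\|\le\sqrt p+\sqrt{2x}$ and $|\langle b,\xi\rangle|\le\|b\|\sqrt{2x}$ hold. Put $A=\sqrt{\|b\|^2+p}$. On this event,
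$$\|X\|^2\le A^2+2\sqrt{2x}(\|b\|+\sqrt p)+2x\le(A+2\sqrt x)^2.$$
Since $A\ge\|b\|\ge4\sqrt x$, we obtain
$$\frac{\langle b,X\rangle}{\|X\|}\ge\frac{\|b\|^2-\|b\|\sqrt{2x}}{A+2\sqrt x}\ge Q-2\sqrt x-\sqrt{2x}.\qquad\square$$

**Proof of Lemma 5.** The vectors $X^{\rm in}$ and $X^{\rm out}$ use disjoint rows, and their noise coordinates are independent and 1-sub-Gaussian. If a window of scale $h'$ contains no change-point, then $X^{\rm in}$ is centered. Conditioning on $X^{\rm out}$ shows that this window is flagged with probability at most $e^{-x_{h'}}$. The probability of any such false flag is at most $\sum_{h'}(n/h')e^{-x_{h'}}\le2\alpha/72$.

Now let $t$ be a change-point, and let $u$ be the multiple of $h$ with $u\le t<u+h$. Since $3h-1\le I'$, the rows $[u-2h,u+3h-2]$ lie in the two row blocks adjacent to $t$. Hence $X^{\rm in}$ and $X^{\rm out}$ have the same mean $b$.

A bin of $h$ columns inside a column block with jump $\Delta$ contributes $h^2\Delta^2/2$ to $\|b\|^2$. Such bins cover at least half of each column block, so $\|b\|^2\ge hn_2J'^2/4$. The dimension is at most $n_2/h$. By (4),
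$$Q^2\ge\tfrac12\min(\|b\|^2,\ h\|b\|^4/n_2)\ge49x_h.$$
Apply Lemma 4 to $X^{\rm out}$, and then the sub-Gaussian tail bound to $X^{\rm in}$. With probability at least $1-4e^{-x_h}$,
$$\langle X^{\rm in},X^{\rm out}\rangle/\|X^{\rm out}\|\ge3\sqrt{x_h}-\sqrt{2x_h}>\sqrt{2x_h}.$$
There are at most $n/h$ change-points, so all of them are flagged at scale $h$ except with probability $4\alpha/72$.

Suppose that neither failure occurs, and call a flagged window *short* if its scale is at most $h$. Since $2(3h-3)<I'$, each short window contains exactly one change-point, and two short windows meet if and only if they contain the same one. So exactly one short window is kept per change-point. Every longer flagged window contains a change-point, and is therefore discarded. $\square$

**Proof of Lemma 6.** By symmetry we may assume $b\ge a$. Let $F=2bf-f^2$. Since $|f|\le a\le b$, we have $F=f(2b-f)$ with $b\le2b-f\le3b$.

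*Case $b\ge6/\eta$.* Put $M=ab\tanh(ab)$, so that $a^2\psi_1(a^2)\le M\le b^2$. We use the concavity of $\tanh$ on $[0,\infty)$. If $\xi\ge-b$, it gives $F\ge bf\ge M(1-|\xi|/b)$. If $\xi<-b$, it gives $F\ge-3b|f|\ge-3M|\xi|/b$. In both cases,
$$F\ge M\Big(1-\frac{4|\xi|}b\Big)\ge M\Big(1-\frac\eta2-\frac{8\xi^2}{\eta b^2}\Big).$$
For $\tau\le\eta/32$, inequality (5) yields
$$\log\mathbb Ee^{-\tau F}\le-\tau M\Big(1-\frac\eta2-\frac{16}{\eta b^2}\Big)\le-\tau(1-\eta)M.$$

*Case $b<6/\eta$.* We first prove that
$$\mathbb EF\ge a^2\psi_1(a^2)\quad\text{when }\xi\sim\mathcal N(0,v),\ v\le1.\tag{8}$$
Let $H(x)=(1-\tanh x)^2$. Then $F=2(b-a)f+a^2(1-H(ab+a\xi))$. Here $\mathbb Ef\ge0$ and $H$ is decreasing. Therefore $\mathbb EF\ge a^2(1-\mathbb EH(X_v))$, where $X_v\sim\mathcal N(a^2,va^2)$.

By (6), $\mathbb EH(X_1)=1-\psi_1(a^2)$. Also $\frac{d}{dv}\mathbb EH(X_v)=\frac{a^2}2\mathbb EH''(X_v)$. So it suffices to show that $\mathbb EH''(X_v)\ge0$ for $0<v\le1$. With $T=\tanh x$,
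$$H''(x)=2(1-T^2)(1-T)(1+3T),\qquad e^{2x}H''(x)+H''(-x)=4(1-T^2)(1+T).$$
Both expressions are positive for $x>0$. The ratio of the densities of $X_v$ at $x$ and $-x$ is $e^{2x/v}\ge e^{2x}$. Pairing $x$ with $-x$ gives $\mathbb EH''(X_v)\ge0$, which proves (8).

Now let $\xi$ be as in the statement, and let $C_\eta$ denote constants depending only on $\eta$. As a function of $\xi$, $F$ has third derivative $O(a^4b+a^5)$, hence at most $C_\eta a^4$ in absolute value. Replace the $e_j$ one at a time by Gaussian variables with the same variances (Lindeberg's method). Their third absolute moments are uniformly bounded, so Taylor's formula and (8) give
$$\mathbb EF\ge a^2\psi_1(a^2)-C_\eta a^4N^{-1/2}.$$
Moreover, $|F|\le3b^2$ and $|F|\le3ba^2|b+\xi|$, so $\mathbb EF^2\le C_\eta a^4$. For $\tau\le\eta^2/108$ we may use $e^{-z}\le1-z+z^2$, valid for $|z|\le1$, to get
$$\log\mathbb Ee^{-\tau F}\le-\tau a^2\psi_1(a^2)+C_\eta\tau a^4(N^{-1/2}+\tau).$$
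By (7), $a^4\le(1+36/\eta^2)a^2\psi_1(a^2)$. Taking $\tau$ small and $N_0$ large completes the proof. $\square$

**Proof of Theorem 1.** By symmetry, it suffices to show that the row estimator fails with probability at most $\alpha/2$. We shall exclude six events of probability at most $\alpha/12$ each.

*Constants.* Put $\kappa=1-3/q$ and $\varphi_q=\inf_{x>0}\psi_1(\kappa^3x)/\psi_1(x)$. By (7), the continuous function $\psi_1$ is equivalent to $x$ at $0$ and tends to $1$ at infinity. Hence $u\mapsto\log\psi_1(e^u)$ is uniformly continuous, and $\varphi_q\to1$ as $q\to\infty$. Fix $q\ge6$ such that
$$\kappa^7\varphi_q\ge1/(1+\varepsilon).$$
Take $\tau$ and $N_0$ from Lemma 6 with $\eta=1/q$, and let $I_0=\max(6q^2,\sqrt{2N_0})$. Below, "for $C$ large" refers to a lower bound depending only on $\varepsilon$. We use throughout that $L\ge\log2$.

*The scans.* Let $h=1$ if $I<I_0$. Otherwise let $h$ be the power of two in $(I/(12q^2),I/(6q^2)]$. In both cases $I/h$, and hence $x_h/L$, is bounded in terms of $\varepsilon$. By (7), $I\Lambda\le\min(InJ^2,I^3nJ^4)$. For $C$ large, (4) therefore holds whenever $n_2\ge n/(2q)$ and $J'^2\ge J^2/2$.

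In particular, Lemma 5 applies to $\mathbf Y$. Outside a first exceptional event, Step 0 returns the exact change-points if it stops, and it does stop if $I<I_0$ or $K_1^\star=0$. We may thus assume $I\ge I_0$ and $K_1^\star\ge1$. Steps 1–3 do not use the output of Step 0, so we analyze them as if they were always run.

Let $n_\ell\ge I$ be the width of the $\ell$th column block. At least $n_\ell/(2q)$ of its columns belong to $\mathbf Y^\circ$. Lemma 5 thus applies to $\mathbf Y^\circ$ and to its transpose, with $I'=I/(2q)$ and $J'^2=J^2/2$. A column change-point $t'$ of $\mathbf Y^\circ$ corresponds to a change-point of $\mathbf U$ in $[q(t'-1)+1,qt']$. Outside two more events, Step 1 therefore gives one window per change-point in each direction, containing it and of size at most $3qh\le I/(2q)$.

We condition on such a $\mathbf Y^\circ$. The $Z_{i,\ell}$ use other columns, so their noises remain independent and 1-sub-Gaussian. Each core lies in its block and misses at most $I/q$ of its indices. Consequently,
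$$g_\ell\ge\kappa n_\ell,\qquad m'\ge\kappa I,\qquad m''\ge I/(2q),\qquad p\le n/I,\qquad\widehat K_1=K_1^\star\le n/I.\tag{9}$$

*Training.* Fix $k$, and let $\Delta_\ell=\mu^\star_{k+1,\ell}-\mu^\star_{k,\ell}$. Then $X=b+\xi$ with $b_\ell=\sqrt{m'g_\ell/2}\,\Delta_\ell$. The $\xi_\ell$ are independent, and each is a normalized sum of $2m'g_\ell\ge I^2/2\ge N_0$ independent 1-sub-Gaussian variables.

For a fixed unit vector $w$, let $\nu_-(w)$ and $\nu_+(w)$ be the means of $\langle w,Z_i\rangle$ in row blocks $k$ and $k+1$. Their difference is $\theta(w)=\nu_+(w)-\nu_-(w)=\sqrt{2/m'}\,\langle w,b\rangle$. We claim that, with probability at least $1-\alpha/(12K_1^\star)$, some candidate satisfies
$$\theta(w)\ge\theta_0:=(\kappa^5\varphi_q\Lambda)^{1/2}.\tag{10}$$
Put $y=m'nJ^2/2$. By (3) and (9),
$$y\psi(s)=m'\Lambda/2\ge CL/4,\qquad\|b\|^2\ge\kappa y,\qquad y/p\ge\kappa s.$$

Suppose first that $\mathcal C=\mathcal C_2$ or $y\ge qp$. In either case $\psi_2(y/p)\ge\kappa\psi(s)$. The quantity $Q$ of Lemma 4 then satisfies
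$$Q^2=\|b\|^2\psi_2(\|b\|^2/p)\ge\kappa^2y\,\psi_2(y/p)\ge\kappa^3y\psi(s).$$
Take $x=\log(36K_1^\star/\alpha)$. For $C$ large, $4\sqrt x\le3Q/q$. Lemma 4 then gives $\langle w,b\rangle\ge\kappa Q$ for $w=X/\|X\|$ with the required probability, and (10) follows.

Suppose now that $\mathcal C=\mathcal C_1$ and $y<qp$. For $C$ large we have $y\ge1$, so some $\gamma\in\Gamma$ lies in $[\kappa y,y]$. By (A3) and (9), the corresponding numbers $a_\ell$ in (2) satisfy
$$\kappa^3s\le a_\ell^2\le b_\ell^2,\qquad\sum_\ell a_\ell^2\ge\kappa^2y.$$
Hence $\Sigma:=\sum_\ell a_\ell^2\psi_1(a_\ell^2)\ge\kappa^2\varphi_q\,y\psi_1(s)$. By Lemma 6, independence and Markov's inequality,
$$\mathbb P\big(2\langle b,f\rangle-\|f\|^2\le\kappa\Sigma\big)\le e^{-2\tau\Sigma/q}\le\frac\alpha{12K_1^\star}$$
for $C$ large. Outside this event, $w=f/\|f\|$ satisfies $\langle w,b\rangle>0$ and $\langle w,b\rangle^2\ge2\langle b,f\rangle-\|f\|^2\ge\kappa\Sigma$. This proves (10). A union bound over $k$ gives the fourth exceptional event.

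*Validation.* For a given $k$, condition on its training rows. The probability that $|\widehat\nu_\pm(w)-\nu_\pm(w)|>\rho$ for some candidate and some sign is at most $4(|\Gamma|+1)e^{-m''\rho^2/2}=\alpha/(12K_1^\star)$. The union over $k$ is the fifth exceptional event.

Since $|\Gamma|\le1+2q\log(qp)$, (9) shows that $I\rho^2/L$ is bounded in terms of $q$. Thus $4\rho\le3\theta_0/q$ for $C$ large. Outside the exceptional events, we get $\widehat\theta\ge\theta_0-4\rho\ge\kappa\theta_0$, and
$$\widehat\theta^2\ge\frac\Lambda{1+\varepsilon},\qquad\nu_+(\widehat w)-\widehat c\ge\frac{\widehat\theta}2,\qquad\widehat c-\nu_-(\widehat w)\ge\frac{\widehat\theta}2.\tag{11}$$
As $\log(24K_1^\star/\alpha)\le L+4$, the second condition in (3) gives $\widehat r\le r$.

*Location.* For a given $k$, condition on training and validation rows for which (11) holds. The rows entering $S$ belong to no core, so they are independent of these. Write $t^\star=t^\star_{1,k}$ and $d=2\widehat r+1$. By (11), on each side of $t^\star$ within $W_k$,
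$$S(t^\star\pm j)-S(t^\star)\le\xi'_1+\dots+\xi'_j-j\widehat\theta/2,$$
where the $\xi'_i$ are independent and 1-sub-Gaussian.

The process $\exp\big(\frac{\widehat\theta}2\sum_{i\le j}\xi'_i-j\widehat\theta^2/8\big)$ is a nonnegative supermartingale starting at $1$. If $S(t^\star\pm j)\ge S(t^\star)$ for some $j\ge d$, this process reaches $\exp(d\widehat\theta^2/8)$. The maximal inequality gives
$$\mathbb P(t^\star\notin\mathcal T)\le2\exp(-d\widehat\theta^2/8)\le\alpha/(12K_1^\star).$$
The union over $k$ is the sixth exceptional event. Finally, two points at distance greater than $2\widehat r$ cannot both belong to $\mathcal T$. So $t^\star\in\mathcal T$ implies $|\widehat t_{1,k}-t^\star|\le\widehat r\le r$. $\square$

**Proof of Theorem 2.** Both parts use the same construction, with an integer $0\le d\le I$. Split the columns into blocks of widths $n_\ell=I$, except for the last one, whose width lies in $[I,2I)$. Split the rows into $M=\lfloor(n-I)/(2I+d)\rfloor\ge n/(7I)$ strips of height $2I+d$, followed by a last strip of height at least $I$.

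In strip $k$ and column block $\ell$, start from the known mean $3nJ(k+\ell)$. For $k\le M$, add $-\Delta_{k,\ell}/2$ to the first $I$ rows, $\omega_k\Delta_{k,\ell}/2$ to the next $d$ rows, and $\Delta_{k,\ell}/2$ to the last $I$ rows, where $\omega_k=\pm1$. If all $|\Delta_{k,\ell}|\le2\sqrt n\,J$, every jump between strips or between column blocks is at least $J$.

Fix a strip and write $\Delta_{k,\ell}=J\zeta_\ell$. After the known means are subtracted, sufficient statistics for this strip are
$$X_\ell=a_\ell\zeta_\ell+G_\ell,\quad X'_\ell=\omega c_\ell\zeta_\ell+G'_\ell,\qquad a_\ell^2=\frac{In_\ell J^2}2,\quad c_\ell^2=\frac{dn_\ell J^2}4=\frac d{2I}a_\ell^2,\tag{12}$$
where the $G_\ell$ and $G'_\ell$ are independent standard normal variables.

*Part (a).* Take $d=0$. Under $P_0$, all the $\Delta_{k,\ell}$ vanish. Under $P_1$, one of the $M$ strips is chosen uniformly and receives independent uniform signs $\zeta_\ell$. All these matrices belong to $\mathcal C_1$, with $K_1^\star=M$ under $P_0$ and $K_1^\star=M+1$ under $P_1$.

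The likelihood ratios of distinct strips are independent under $P_0$, with mean one and second moment $\prod_\ell\cosh(a_\ell^2)$. Since $a_\ell^2=sn_\ell/I$ and $n_\ell<2I$,
$$\sum_\ell\log\cosh(a_\ell^2)\le\sum_\ell\min(a_\ell^4/2,a_\ell^2)\le\frac nI\min(s^2,s)\le\frac{2n}Is\psi_2(s)\le I\Lambda.$$
Thus $\chi^2(P_1,P_0)\le7(I/n)e^{I\Lambda}$. The two error probabilities of any test sum to at least $1/(2(1+\chi^2))$, see [13, Lemmas 2.6 and 2.7]. Hence $1+\chi^2\ge1/(4\alpha)$. This gives $\chi^2\ge1/(8\alpha)$, and $I\Lambda\ge L-\log56\ge L-5$.

*Part (b), reduction.* Take $d=2r+1$. Let the $\omega_k$ be independent uniform signs, and let the vectors $(\Delta_{k,\ell})_\ell$ be iid and independent of these signs. The two possible change-points inside a strip are $2r+1$ apart, so an estimator with $D\le r$ determines every $\omega_k$. Let $\beta$ be the Bayes error for $\omega$ in (12). The strips are independent, so for a prior supported by $\mathcal C$,
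$$R(r)\ge1-(1-\beta)^M\ge1-e^{-\beta n/(7I)}.\tag{13}$$
Choose $\eta$ with $(1+\eta)^3=1+\varepsilon$, and assume $d\le\eta I$. We write $c_\eta$ for positive constants depending only on $\eta$. Only the last column block can have $a_\ell^2\ne s$, and $1-\psi(s)\le1/s$. Therefore
$$A:=\frac12\sum_\ell c_\ell^2\psi(a_\ell^2)\le\frac{d\Lambda}8+\frac{dJ^2}8\cdot\frac{2I}s\le\frac{d\Lambda}8+\frac12.\tag{14}$$

*Part (b), class $\mathcal C_1$.* Let the $\zeta_\ell$ be independent uniform signs. Let $\mathbb E_0$ refer to the law under which $X$ keeps its marginal distribution and $X'$ is an independent standard normal vector. Put $T_\ell=\tanh(a_\ell X_\ell)$ and $z_\ell=c_\ell X'_\ell$. The likelihood ratios of $\omega=\pm1$ with respect to this law are
$$\mathcal L_\pm=\prod_\ell e^{-c_\ell^2/2}\cosh(z_\ell)\,(1\pm T_\ell\tanh z_\ell).$$
By Jensen's inequality,
$$2\beta=\mathbb E_0\min(\mathcal L_+,\mathcal L_-)\ge\exp\Big(\tfrac12\mathbb E_0\log(\mathcal L_+\mathcal L_-)-\tfrac12\mathbb E_0\big|\log(\mathcal L_+/\mathcal L_-)\big|\Big).$$

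For the first term, concavity of the logarithm gives $\frac12\log(1-T^2\tanh^2z)\ge-T^2\log\cosh z$. Also $\log\cosh z\ge z^2/2-z^4/12$, and $\mathbb E_0T_\ell^2=\psi_1(a_\ell^2)$ by (6). Hence
$$\tfrac12\mathbb E_0\log(\mathcal L_+\mathcal L_-)\ge-\sum_\ell\Big(\frac{c_\ell^2}2\psi_1(a_\ell^2)+\frac{c_\ell^4}4\big(1-\psi_1(a_\ell^2)\big)\Big)\ge-A\Big(1+\frac d{4I}\Big).$$
The last step uses $a^2(1-\psi_1(a^2))\le\psi_1(a^2)$, which follows from (7).

For the second term, $\frac12\log(\mathcal L_+/\mathcal L_-)=\sum_\ell\operatorname{artanh}(T_\ell\tanh z_\ell)$. The summands are independent, symmetric and bounded in absolute value by $|T_\ell z_\ell|$. So the sum has second moment at most $2A$. Together with (14), this yields
$$\beta\ge\tfrac12\exp\big(-(1+\eta/4)A-\sqrt{2A}\big)\ge c_\eta\,e^{-(1+\eta)d\Lambda_1/8}.\tag{15}$$
With (13), this proves (b) for $\mathcal C_1$.

*Part (b), class $\mathcal C_2$.* Let $p_0$ be a large constant depending on $\eta$. If $s\ge1/\eta$, then $\Lambda_1\le(1+\eta)\Lambda_2$. If $s<1/\eta$ and $n/I\le p_0$, then $d\Lambda_1\le2sn/I\le2p_0/\eta$. In both cases the result follows from (15), since $\mathcal C_1\subset\mathcal C_2$.

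It remains to treat $s<1/\eta$ and $n/I>p_0$, for which we use a Gaussian prior, as in [11]. Replace $J^2$ by $(1+\eta)J^2$ in the definition of $\Delta_{k,\ell}$ and in (12), and let the $\zeta_\ell$ be independent standard normal variables. Then (14) gives $A\le(1+\eta)^2d\Lambda_2/8+1/2$.

Let $\bar\zeta_\ell=\mathbb E[\zeta_\ell\mid X_\ell]$, so that $\mathbb E\bar\zeta_\ell^2=\psi_2(a_\ell^2)$. Given $X$ and $\omega$, the $X'_\ell$ are independent normal variables with means $\omega c_\ell\bar\zeta_\ell$. Their variances are at least one and do not depend on $\omega$. Let $\Phi$ be the standard normal distribution function. Since $x\mapsto\Phi(-\sqrt x)$ is convex,
$$\beta\ge\mathbb E\,\Phi\Big(-\big(\textstyle\sum_\ell c_\ell^2\bar\zeta_\ell^2\big)^{1/2}\Big)\ge\Phi(-\sqrt{2A})\ge c_\eta\,e^{-(1+\varepsilon)d\Lambda_2/8}.\tag{16}$$

To obtain a prior supported by $\mathcal C_2$, condition in each strip on
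$$\Omega=\Big\{nJ^2\le\sum_\ell n_\ell\Delta_{k,\ell}^2\le4nJ^2\Big\}.$$
This lowers the Bayes error by at most $\mathbb P(\Omega^c)$. The weights $n_\ell/n$ sum to one and are at most $2I/n$. Bernstein's inequality for $\sum_\ell(n_\ell/n)\zeta_\ell^2$ thus gives $\mathbb P(\Omega^c)\le2e^{-c_\eta n/I}$.

On the other hand, $d\Lambda_2\le(2/\eta)(d/I)(n/I)$. For $d/I$ small enough and $p_0$ large enough, $\mathbb P(\Omega^c)$ is therefore at most half the right-hand side of (16). We conclude by (13). $\square$

**Proof of Proposition 7.** The optimality conditions of the Lasso [2, Lemma 2] state that the sum of $\mathbf Y-\widehat{\mathbf U}$ over any set $[i,n]\times[j,n]$ is at most $\lambda/2$ in absolute value. By inclusion–exclusion, its sum over any rectangle is at most $2\lambda$ in absolute value.

(a) If a row change-point $t$ is not selected, then $|\sum_{j\le I}(Y_{t,j}-Y_{t-1,j})|\le4\lambda\le IJ/2$. The mean of this sum has absolute value at least $IJ$, and its noise is a sum of $2I$ independent 1-sub-Gaussian terms. So this event has probability at most $e^{-IJ^2/16}$. A union bound over the change-points in both directions concludes.

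(b) Fix $2K_1^\star+1$ disjoint strips of $2h$ rows, where $h=\lfloor n/(4K_1^\star+2)\rfloor\ge n/(8K_1^\star+4)$. Suppose that at most $K_1^\star$ row indices are selected. Then, in one of the strips, neither $\mathbf U$ nor $\widehat{\mathbf U}$ changes from row to row. The sums of $\mathbf E$ over the upper and lower halves of that strip differ by at most $4\lambda$. For each strip this difference is $\mathcal N(0,2hn)$. The probability is thus at most
$$(2K_1^\star+1)\frac{8\lambda}{\sqrt{4\pi hn}}\le5(2K_1^\star+1)^{3/2}\frac\lambda n.\qquad\square$$

### A.2 Proof of the computational lemma

**Proof of Lemma 8.** Two-dimensional cumulative sums cost $O(n^2)$, and then give any rectangle sum in constant time. The tests at scale $h$ thus cost $O(n^2/h^2)$, which sums to $O(n^2)$. Each scale has at most $n/h$ windows, of size less than $3h$, so selecting disjoint windows costs $O(n\log n)$.

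The vectors $Z_i$ and all their training and validation sums cost $O(n^2)$. For each $k$, there are $O(\log n)$ candidates, and each is built and evaluated in $O(p)$ operations. Since the windows are disjoint, the functions $S$ cost $O(np)$ in total. Finally, each set $\mathcal T$ is obtained in $O(|W_k|)$ operations from the running maxima of $S$ from the left and from the right. $\square$
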